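# Martingale inequalities and the best pointwise estimates for algorithms solving fixed-point problems and variational inequalities in $L^2$

Claude

*Autonomous unpublished manuscript*

**Abstract**

We characterize the pointwise estimates that a convergent algorithm can guarantee when it seeks a common solution of a Lipschitz pseudomonotone variational inequality and a demicontractive fixed-point problem in $L^2[0,1]$. We assume that a common solution exists and that the fixed-point residual is closed at zero. The estimates considered are integrals of lower semicontinuous functionals of the iterates and a solution, which have a quadratic lower bound in the solution and do not increase when iterates are deleted or repeated. Such an estimate is attainable, up to an arbitrarily small loss, if and only if it holds for martingales. Sufficiency is proved with a self-adaptive extragradient algorithm that maximizes a Burkholder function in each iteration. Necessity holds for all convergent black-box methods, including randomized ones, and already for smooth convex minimization. For seminorms in this class we obtain a dichotomy. If the seminorm is finite on Brownian paths, the optimal algorithmic constant, as an infimum, equals the martingale constant. Otherwise every convergent method has a problem on which the seminorm is infinite almost everywhere, with probability as close to one as desired.

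**MSC:** 47J20; 47J25; 65K15; 60G42; 68Q25

**Keywords:** Variational inequalities; Fixed-point problem; ρ-demicontractive mapping; Martingale inequalities; Burkholder function; Oracle lower bounds

## 1 Introduction

Many models in signal processing, image recovery and control ask for a function that solves a variational inequality and is also fixed by a given mapping. Let $\mathcal D$ be a nonempty, closed and convex subset of a real Hilbert space $\mathcal E$, and let $\mathcal N,\mathcal M:\mathcal E\to\mathcal E$. The two problems are

$$\text{find }\varpi\in\mathcal D\ \text{ such that }\ \langle\mathcal N(\varpi),r-\varpi\rangle\ge0\quad\forall r\in\mathcal D,\tag{VIP}$$

$$\text{find }\varpi\in\mathcal E\ \text{ such that }\ \mathcal M(\varpi)=\varpi.\tag{FP}$$

We write $\mathcal S$ for the set of common solutions.

The standard tools for (VIP) are the extragradient method [14] and its variants due to Censor et al. [8] and Tseng [25]. For (FP) the standard tool is the Mann iteration [18]. Their general theory gives weak convergence, and norm convergence of fixed-point iterations can fail [12], even after averaging [3]. It is restored by the Halpern and viscosity schemes [10, 20]. It is also restored by hybrid and shrinking projection methods [2, 11, 23], which have the form

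$$s_k=\operatorname{argmin}\{\|x\|^2:x\in C_k\},\tag{1.1}$$

where $C_k\supset\mathcal S$ is an intersection of half-spaces. Kumam, ur Rehman and Kumam [16] asked whether strong convergence to a point of $\mathcal S$ requires Mann-type or viscosity-type devices. They obtained it with inertial extragradient algorithms that shrink the extrapolated point toward the origin.

Behind their question lies a more basic one: how well can the iterates be made to converge when the design of the method is left completely free? The infinite-dimensional examples of [16] are posed in $L^2[0,1]$. There an algorithm produces, at each point $t$, a real trajectory

$$s(t)=(s_1(t),s_2(t),\dots).$$

Norm convergence does not limit how far these trajectories overshoot or how often they oscillate. For the usual methods they can diverge for almost every $t$ (Example 4.4). We therefore ask:

> *Exactly which estimates on the trajectories can be guaranteed by a convergent algorithm for (VIP) and (FP), and with which constants?*

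We answer this question in $L^2[0,1]$, under conditions ($\mathcal N$1)–($\mathcal N$4) of Sect. 3. The answer covers every lower semicontinuous functional $G(y;z)\ge-c(1+z^2)$ that does not increase when terms of the sequence $y$ are deleted or repeated. Maximal functions, maximal errors, crossing numbers and variations are of this kind. Theorem 3.6 states that, for every $\varepsilon>0$, some convergent algorithm guarantees

$$\int_0^1G(s(t);\varpi(t))\,dt\le\varepsilon\|\varpi\|^2\qquad\forall\varpi\in\mathcal S$$

if and only if

$$\mathbb E\,G(f_1,\dots,f_n;f_n)\le0\qquad\text{for every simple martingale } f.$$

Thus a deterministic worst-case problem has the same sharp inequalities as martingale theory, and randomizing the algorithm does not improve them. For seminorms, Theorem 3.7 decides attainability by a single test on Brownian motion. For example, the optimal constant in $\|\sup_k|s_k|\|\le C\operatorname{dist}(0,\mathcal S)$ is $2$, as an infimum over methods. Finite $\psi$-variation of the trajectories can be guaranteed when $\psi(u)=u^2/\log\log(1/u)$ near zero, but no convergent method can guarantee it for $\psi(u)=u^2$.

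The closest earlier work comes from probability and online learning. Burkholder [7] encoded martingale inequalities by special functions, and Beiglböck and Nutz [4] gave a general form of his method. Pathwise versions of martingale inequalities appear in [1, 26]. Foster, Rakhlin and Sridharan [9] used Burkholder functions to design online learning algorithms. In those works the martingale models data supplied to the player, such as prices or losses. Here the inequality must hold for the algorithm's own iterates, with an unknown solution in the role of the terminal value. Lemma 3.2 makes this possible. Our algorithm also builds on (1.1) and is related to nested convex body chasing [6], where total length is bounded with dimension-dependent constants. The lower bound uses a resisting oracle in the sense of Nemirovsky and Yudin [21].

Section 2 collects definitions and known facts. Section 3 presents the algorithm, the lower bound and the two characterizations. Section 4 works out examples and a comparison with existing methods.

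## 2 Preliminaries

From now on $\mathcal E=L^2(\Omega)$, where $\Omega$ is a probability space. This includes $\mathbb R^m$ with the normalized Euclidean norm. The sign $\int$ denotes integration over $\Omega$, while $\mathbb E$ and $\mathbb P$ refer to other sources of randomness. We use the identity

$$\|(1-\alpha)s+\alpha w\|^2=(1-\alpha)\|s\|^2+\alpha\|w\|^2-\alpha(1-\alpha)\|s-w\|^2\tag{2.1}$$

and the projection inequality

$$\langle s-P_{\mathcal D}(s),r-P_{\mathcal D}(s)\rangle\le0\quad\forall r\in\mathcal D.\tag{2.2}$$

**Definition 2.1** The operator $\mathcal N$ is *pseudomonotone* on $\mathcal D$ if, for $s,r\in\mathcal D$, the inequality $\langle\mathcal N(s),r-s\rangle\ge0$ implies $\langle\mathcal N(r),r-s\rangle\ge0$. The mapping $\mathcal M$ is *$\rho$-demicontractive*, where $0\le\rho<1$, if

$$\langle s-\mathcal M(s),s-\varpi\rangle\ge\tfrac{1-\rho}{2}\|s-\mathcal M(s)\|^2\quad\forall s\in\mathcal E,\ \varpi\in\operatorname{Fix}(\mathcal M).$$

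The mapping $I-\mathcal M$ is *closed at zero* if $s_k\to s$ and $s_k-\mathcal M(s_k)\to0$ in norm imply $\mathcal M(s)=s$.

**Definition 2.2** A *path functional* assigns a real number $G(y;z)$ to each nonempty finite real sequence $y$ and each $z\in\mathbb R$, subject to:

(G1) $G$ is lower semicontinuous on each $\mathbb R^n\times\mathbb R$, and $G(y;z)\ge-c(1+z^2)$ for a constant $c$;

(G2) $G(y_{i_1},\dots,y_{i_m};z)\le G(y_1,\dots,y_n;z)$ whenever $1\le i_1\le\dots\le i_m\le n$.

For an infinite sequence $y$, we define $G(y;z)$ as the increasing limit of $G(y_1,\dots,y_n;z)$. A *path seminorm* is a path functional $\Phi(y)$ that does not depend on $z$ and is a seminorm on each $\mathbb R^n$.

A martingale $f=(f_1,\dots,f_n)$ is *simple* if it takes finitely many values and $f_1$ is constant. We call $G$ *valid for martingales* if $\mathbb E\,G(f;f_n)\le0$ for every simple martingale.

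Condition (G2) says that an algorithm cannot improve its score by waiting or by inserting extra iterates. Examples of path seminorms are $\max_i|y_i|$ and, for $r\ge1$,

$$V_r(y)=\sup_{i_0\le\dots\le i_m}\Big(\sum_j|y_{i_j}-y_{i_{j-1}}|^r\Big)^{1/r}.$$

For $w\in C[0,1]$, put $\Phi(w)=\sup\Phi(w(t_1),\dots,w(t_n))$ over all $t_1\le\dots\le t_n$. This is a lower semicontinuous seminorm with values in $[0,\infty]$. It is the increasing limit of its values on the dyadic grids. We write $B$ for standard Brownian motion, and $\Phi(B)$ refers to its path on $[0,1]$.

**Definition 2.3** A *Burkholder function* is a real function $U$ of nonempty finite real sequences, lower semicontinuous on each $\mathbb R^n$, with the following properties. Here $y$ is a possibly empty sequence and $x,z,a,b\in\mathbb R$.

(U1) $U(z)\le0$, and $U(y,z)\ge-c(1+z^2)$ for a constant $c$.

(U2) $U(y,z)\le U(y,x,z)$.

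(U3) If $x=(1-\alpha)a+\alpha b$ with $0<\alpha<1$, then $U(y,x)\ge(1-\alpha)U(y,x,a)+\alpha U(y,x,b)$.

**Definition 2.4** A *method* works in rounds. In round $k$ it chooses an iterate $s_k$ and a query $x_k$ as functions of the earlier answers. It then receives $\mathcal N(x_k)$, $\mathcal M(x_k)$ and $P_{\mathcal D}(x_k)$. A randomized method may also use a random seed, and its choices are then assumed jointly measurable. Several evaluations per iteration are modeled by repeating the iterate.

A *smooth problem* has $\mathcal D=\mathcal E=L^2[0,1]$, $\mathcal M=I$ and $\mathcal N=\nabla F$. Here $F$ is convex and of class $C^2$, has a bounded second derivative, and has exactly one minimizer $\varpi$. Put

$$d(u,v)=\int\min\{1,|u-v|\}\le\|u-v\|.$$

A method is *consistent* if $\mathbb E\,d(s_k,\varpi)\to0$ on every smooth problem.

Consistency follows from norm convergence, and also from almost everywhere convergence. We need three known results.

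**Lemma 2.5** (Doob, see [13]; Lépingle [17]) *Let $V(y)=\max_i|y_i|+V_3(y)$. There is a constant $\Lambda$ such that $\mathbb E\,V(f)^2\le\Lambda\,\mathbb Ef_n^2$ for every simple martingale.*

**Lemma 2.6** (Skorokhod embedding [13, Chap. 14]) *For a simple martingale $f$ there are stopping times $0=T_1\le\dots\le T_n$ of a Brownian motion $B$ such that $(f_1+B_{T_i})_{i\le n}$ has the law of $f$ and $\mathbb ET_n=\mathbb E(f_n-f_1)^2$.*

**Lemma 2.7** (Gaussian zero–one law and Fernique's theorem [5, Chap. 2]) *If $\Phi:C[0,1]\to[0,\infty]$ is a lower semicontinuous seminorm, then either $\Phi(B)=\infty$ almost surely or $\mathbb E\,\Phi(B)^2<\infty$.*

The next lemma is Burkholder's construction [4, 7]. Its property (U2), which comes from (G2), is essential below.

**Lemma 2.8** *If a path functional $H$ is valid for martingales, there is a Burkholder function $U$ with $U(y,z)\ge H(y;z)$ for all nonempty $y$ and all $z$.*

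*Proof* Define
$$U(y,z)=\sup_f\ \mathbb E\,H(y,z+f_1,\dots,z+f_n;\,z+f_n),$$
where $f$ ranges over simple martingales of any length with $f_1=0$. Each expectation is a finite convex combination of lower semicontinuous functions of $(y,z)$. Hence $U$ is lower semicontinuous.

The one-term martingale gives $U(y,z)\ge H(y,z;z)$. This proves the lower bound in (U1) and, by (G2), the asserted majorization. Validity of $H$ gives $U(z)\le0$, and (G2) gives (U2).

For (U3), take simple martingales starting at $a$ and at $b$. Repeat last terms until they have equal length. Now start at $x$, move to $a$ or $b$ with probabilities $1-\alpha$ and $\alpha$, and follow the corresponding martingale. The result is a simple martingale starting at $x$. Taking suprema gives (U3).

Finally, (U3) gives $2U(y,x)\ge U(y,x,z)+U(y,x,2x-z)$. Induction on the length now shows that $U<\infty$. □

## 3 Main results

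We impose the following conditions, with $\rho\in[0,1)$ fixed and known.

($\mathcal N$1) The common solution set $\mathcal S$ is nonempty.

($\mathcal N$2) The operator $\mathcal N$ is pseudomonotone on $\mathcal D$.

($\mathcal N$3) The operator $\mathcal N$ is Lipschitz continuous on $\mathcal E$, with a possibly unknown constant $L>0$.

($\mathcal N$4) The mapping $\mathcal M$ is $\rho$-demicontractive, and $I-\mathcal M$ is closed at zero.

These conditions follow from those of [16], and every smooth problem satisfies them.

The algorithm below adds to the objective of (1.1) a Burkholder function of the past iterates, evaluated pointwise. Its first half-space is the one underlying the method of Solodov and Tseng [22]. Its step-size rule is that of [16, Algorithm 4] with zero increments.

**Algorithm 1** (Burkholder Extragradient Method With Self-Adaptive Step-Size Rule)

**STEP 0:** Choose a Burkholder function $U$ and numbers $\delta>0$, $\mu\in(0,1)$, $\hbar_1>0$. Put $C_1=\mathcal E$ and $k=1$.

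**STEP 1:** Let $s_k$ be the maximizer over $C_k$ of
$$J_k(x)=\int U(s_1,\dots,s_{k-1},x)-\delta\|x\|^2.$$

**STEP 2:** Compute
$$r_k=P_{\mathcal D}(s_k-\hbar_k\mathcal N(s_k)),\qquad a_k=s_k-r_k-\hbar_k[\mathcal N(s_k)-\mathcal N(r_k)],\qquad e_k=s_k-\mathcal M(s_k).$$

**STEP 3:** Put
$$C_{k+1}=\Big\{x\in C_k:\ \langle a_k,x-r_k\rangle\le0,\ \ \langle e_k,s_k-x\rangle\ge\tfrac{1-\rho}2\|e_k\|^2\Big\}.$$

**STEP 4:** If $\mathcal N(s_k)=\mathcal N(r_k)$, put $\hbar_{k+1}=\hbar_k$. Otherwise put
$$\hbar_{k+1}=\min\Big\{\hbar_k,\frac{\mu\|s_k-r_k\|}{\|\mathcal N(s_k)-\mathcal N(r_k)\|}\Big\}.$$
Increase $k$ by one and return to **STEP 1**.

Conditions ($\mathcal N$1)–($\mathcal N$4) are assumed in the next three lemmas.

**Lemma 3.1** *For every $k$, the functional $J_k$ is finite on $\mathcal E$, the set $C_k$ contains $\mathcal S$, and $s_k$ exists and is unique.*

*Proof* We argue by induction. The functional $J_1$ is finite by (U1). If $J_k$ is finite and $s_k$ exists, then (U1) and (U3) give
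$$-c(1+x^2)\le U(s_1,\dots,s_k,x)\le2U(s_1,\dots,s_k)+c\big(1+(2s_k-x)^2\big).$$
The middle term is measurable because $U$ is Borel. Hence $J_{k+1}$ is finite.

For $\varpi\in\mathcal S$, inequality (2.2) and pseudomonotonicity give
$$\langle a_k,\varpi-r_k\rangle=\langle s_k-\hbar_k\mathcal N(s_k)-r_k,\varpi-r_k\rangle+\hbar_k\langle\mathcal N(r_k),\varpi-r_k\rangle\le0.$$
The second inequality in STEP 3 holds at $\varpi$ by demicontractivity. Thus $\mathcal S\subset C_k$ implies $\mathcal S\subset C_{k+1}$.

By (U2) and (U3), $U$ is concave in its last variable. So $J_k$, being finite, is strongly concave. It is bounded below on balls and is therefore continuous. It thus has a unique maximizer on the nonempty closed convex set $C_k$. □

By (U2), recording a new iterate can only raise the objective: $J_{k+1}\ge J_k$. The key fact is that recording the maximizer does not raise the maximum over $C_k$.

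**Lemma 3.2** *For every $w\in C_k$,*
$$J_{k+1}(w)\le J_k(s_k)-\delta\|w-s_k\|^2.\tag{3.1}$$

*Proof* Put $y=(s_1,\dots,s_{k-1})$ and $x_\alpha=(1-\alpha)s_k+\alpha w\in C_k$, where $0<\alpha<1$. By (U3) and then (U2), we have pointwise
$$\begin{aligned}U(y,x_\alpha)&\ge(1-\alpha)U(y,x_\alpha,s_k)+\alpha U(y,x_\alpha,w)\\&\ge(1-\alpha)U(y,s_k)+\alpha U(y,x_\alpha,w).\end{aligned}$$
Integrating and using (2.1), we get
$$J_k(x_\alpha)\ge(1-\alpha)J_k(s_k)+\alpha\Big[\int U(y,x_\alpha,w)-\delta\|w\|^2+\delta(1-\alpha)\|w-s_k\|^2\Big].$$
Since $J_k(x_\alpha)\le J_k(s_k)$, the bracket is at most $J_k(s_k)$.

Let $\alpha\to0$, so that $x_\alpha\to s_k$ pointwise. The integrands are bounded below by $-c(1+w^2)$. Fatou's lemma and lower semicontinuity give
$$\int U(y,s_k,w)\le\liminf_{\alpha\to0}\int U(y,x_\alpha,w).$$
This proves (3.1). □

**Lemma 3.3** *For all $\varpi\in\mathcal S$ and $k\ge1$,*
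$$\int U(s_1,\dots,s_k,\varpi)+\delta\sum_{i<k}\|s_{i+1}-s_i\|^2\le\delta\|\varpi\|^2.\tag{3.2}$$
*Moreover, $\sum_k(\|s_k-r_k\|^2+\|e_k\|^2)<\infty$. If $\{s_k\}$ converges in norm, its limit belongs to $\mathcal S$.*

*Proof* Apply (3.1) at each index $i<k$ with $w=s_{i+1}$, and at index $k$ with $w=\varpi$. Since $J_1(s_1)\le0$, we obtain
$$J_{k+1}(\varpi)\le J_k(s_k)\le-\delta\sum_{i<k}\|s_{i+1}-s_i\|^2.$$
This is (3.2). By (U1), it follows that $\sum_i\|s_{i+1}-s_i\|^2<\infty$.

The step sizes decrease to a limit $\hbar\ge\min\{\hbar_1,\mu/L\}$. Hence $\theta_k=\mu\hbar_k/\hbar_{k+1}\to\mu$. STEP 4 gives $\hbar_k\|\mathcal N(s_k)-\mathcal N(r_k)\|\le\theta_k\|s_k-r_k\|$. Since $s_{k+1}\in C_{k+1}$,
$$(1-\theta_k)\|s_k-r_k\|^2\le\langle a_k,s_k-r_k\rangle\le\langle a_k,s_k-s_{k+1}\rangle\le(1+\theta_k)\|s_k-r_k\|\,\|s_k-s_{k+1}\|.$$
For the same reason, $\frac{1-\rho}2\|e_k\|\le\|s_k-s_{k+1}\|$. Thus both residuals are square summable.

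If $s_k\to\hat s$, then $r_k\to\hat s$, and so $\hat s=P_{\mathcal D}(\hat s-\hbar\mathcal N(\hat s))$. By (2.2), $\hat s$ solves (VIP). By ($\mathcal N$4), it solves (FP). □

**Theorem 3.4** *Let $G$ be a path functional that is valid for martingales, and let $\varepsilon>0$. There are $U$ and $\delta$, depending only on $G$ and $\varepsilon$, with the following property. On any probability space $\Omega$, and for every problem satisfying ($\mathcal N$1)–($\mathcal N$4), Algorithm 1 converges in norm and almost everywhere to a point of $\mathcal S$, and*
$$\int G(s;\varpi)\le\varepsilon\|\varpi\|^2\qquad\forall\varpi\in\mathcal S.\tag{3.3}$$

*Proof* Put $\delta=\varepsilon/(\Lambda+1)$ and
$$H(y;z)=G(y;z)+\delta\big(V(y)^2-\Lambda z^2\big).$$
This is a path functional, and it is valid for martingales by Lemma 2.5. Take $U$ from Lemma 2.8. Inequality (3.2) and monotone convergence give
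$$\int G(s;\varpi)+\delta\int V(s)^2\le\varepsilon\|\varpi\|^2.$$
This proves (3.3). By (G1), it also shows that $V(s)\in L^2(\Omega)$.

A real sequence of finite $3$-variation converges, so $\{s_k\}$ converges almost everywhere. Since $|s_k|\le V(s)$, it also converges in norm. Lemma 3.3 identifies the limit. □

We turn to the converse. The next theorem shows that every consistent method can be forced to follow a prescribed martingale.

**Theorem 3.5** *Fix a consistent method and $\eta\in(0,1)$. Let $(f_n)_{n\ge1}$ be a martingale with $\sup_n\mathbb Ef_n^2<\infty$ whose initial segments are simple. Then there are step functions $(g_n)$ on $[0,1]$ with the same joint law as $(f_n)$, a number $\beta$ with $|\beta|\le\eta$, indices $k_1<k_2<\cdots$, and a smooth problem with solution $\varpi=\beta+\lim_ng_n$, on which*
$$\mathbb P\Big(\sum_nd(s_{k_n},\beta+g_n)\le\eta\Big)\ge1-\eta.\tag{3.4}$$

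*Proof* Let $(Kx)(t)=\int_0^tx$. This operator on $\mathcal E=L^2[0,1]$ is injective, and $\|K\|\le1$.

Fix $\chi\in C^\infty(\mathbb R)$ equal to $1$ on $(-\infty,\frac14]$ and to $0$ on $[1,\infty)$. For $v,h\in\mathcal E$ and $0<R\le1$, consider
$$u\mapsto\chi\big(\|u-v\|^2/R^2\big)\langle h,u-v\rangle.$$
This function and its first two derivatives are bounded by $A\|h\|/R$, where $A\ge1$ depends only on $\chi$.

We shall choose centers $c_k\in\mathcal E$ and radii $R_k$. With $v_k=Kc_k$ and $h_k=v_{k+1}-v_k$, they will satisfy
$$R_1=1,\qquad0<R_{k+1}<R_k/4,\qquad\|h_k\|\le2^{-k-1}R_k/A.\tag{3.5}$$
Let $\mathcal B_k$ be the closed ball with center $v_k$ and radius $R_k$. For $1\le k\le\infty$, define
$$Q_k(u)=\tfrac12\|u-v_1\|^2-\sum_{i<k}\chi\big(\|u-v_i\|^2/R_i^2\big)\langle h_i,u-v_i\rangle,\qquad F_k=Q_k\circ K.$$

**Claim 1:** *If (3.5) holds and $c_k\to\varpi$ in $\mathcal E$, then $F_\infty$ defines a smooth problem with solution $\varpi$. Moreover, $F_\infty=F_{k+1}$ on the open set $\{x:Kx\notin\mathcal B_{k+1}\}$.*

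The $i$th summand and its first two derivatives are bounded by $2^{-i-1}$. Hence $Q_\infty$ is of class $C^2$ and $\frac12I\le\nabla^2Q_\infty\le\frac32I$.

By (3.5), $\mathcal B_{i+1}$ lies in the open ball with center $v_i$ and radius $R_i/2$. On that ball the $i$th summand has gradient $h_i$. The point $K\varpi=\lim v_k$ belongs to every $\mathcal B_i$, so
$$\nabla Q_\infty(K\varpi)=K\varpi-v_1-\sum_ih_i=0.$$
Since $K$ is injective, $\varpi$ is the only minimizer of $F_\infty$. Finally, the summands with $i\ge k+1$ vanish outside $\mathcal B_{k+1}$. This proves the claim.

We now choose the centers and radii while simulating the method. These choices will not depend on the seed. At the start of round $k$, the centers and radii with indices at most $k$ are fixed. The earlier simulated answers determine a random iterate $\tilde s_k$ and a random query $\tilde x_k$.

**Claim 2:** *Given $u_k\in\mathcal E$ with*
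$$\|Ku_k\|\le2^{-k-2}R_k/A,\tag{3.6}$$
*there are a constant $\gamma_k$ with $|\gamma_k|\le\eta2^{-k-3}$ and a radius $R_{k+1}$ such that, with $c_{k+1}=c_k+u_k+\gamma_k$, condition (3.5) holds at index $k$ and*
$$\mathbb P(K\tilde x_k\in\mathcal B_{k+1})\le\eta2^{-k-1}.\tag{3.7}$$

The law of $\tilde x_k$ has at most countably many atoms. We can therefore choose $|\gamma_k|\le\eta2^{-k-3}R_k/A$ with $\mathbb P(\tilde x_k=c_{k+1})=0$. The bound on $h_k$ follows from (3.6). Since $K$ is injective, (3.7) holds for all sufficiently small $R_{k+1}$. This proves the claim.

Having made this choice, we answer the query with $\nabla F_{k+1}(\tilde x_k)$ as the value of $\mathcal N$. Let
$$\mathcal A_k=\{K\tilde x_i\notin\mathcal B_{i+1}\text{ for all }i<k\}.$$
Consider any continuation of the construction in which the centers converge. By Claim 1 and induction, the true run on $F_\infty$ with the same seed satisfies
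$$s_i=\tilde s_i\quad\text{for all }i\le k\quad\text{on }\mathcal A_k.\tag{3.8}$$

**Claim 3:** *Put $\beta_k=\sum_{i<k}\gamma_i$. The vectors $u_k$, the functions $g_n$ and the indices $k_n$ can be chosen so that $c_k=g_n+\beta_k$ for $k_{n-1}<k\le k_n$, where $k_0=0$, and*
$$\mathbb P\big(\mathcal A_{k_n}\cap\{d(\tilde s_{k_n},c_{k_n})>\eta2^{-n-1}\}\big)\le\eta2^{-n-1}.\tag{3.9}$$

Start with $c_1=g_1=f_1$. Suppose that $g_1,\dots,g_n$ and the rounds up to $k_{n-1}$ have been fixed. Continue provisionally with $u_k=0$ in all later rounds. The centers then converge, so Claim 1 gives a smooth problem whose solution is their limit. Consistency on this problem and (3.8) yield
$$\mathbb P\big(\mathcal A_k\cap\{d(\tilde s_k,c_k)>\eta2^{-n-1}\}\big)\to0.$$
Choose $k_n>k_{n-1}$ satisfying (3.9). Keep the rounds before $k_n$ and discard the others. This does not affect (3.9).

To define $g_{n+1}$, partition $[0,1]$ into intervals of length at most $\ell$ on which $g_1,\dots,g_n$ are constant. On each interval, consider the conditional law of $f_{n+1}$ given that $f_1,\dots,f_n$ equal these constants. Divide the interval in the proportions of this law, and give $g_{n+1}$ the corresponding values. Then $(g_1,\dots,g_{n+1})$ has the required law.

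By the martingale property, $g_{n+1}-g_n$ has integral zero over every interval of the partition. Hence
$$\|K(g_{n+1}-g_n)\|\le\ell\,\|f_{n+1}-f_n\|_\infty.$$
For small $\ell$, the choice $u_{k_n}=g_{n+1}-g_n$ satisfies (3.6). This completes the induction and proves the claim.

The martingale $(g_n)$ is bounded in $L^2$, so it converges in $\mathcal E$. Also $\beta_k\to\beta$, with $|\beta-\beta_k|\le\eta2^{-k-2}$ and $\beta_1=0$. Thus $c_k\to\beta+\lim g_n$, and Claim 1 provides the smooth problem.

By (3.7) and (3.9), with probability at least $1-\eta$ all the events $\mathcal A_k$ occur and $d(\tilde s_{k_n},c_{k_n})\le\eta2^{-n-1}$ for every $n$. In that case (3.8) and $k_n\ge n$ give $d(s_{k_n},\beta+g_n)\le\eta2^{-n}$. Summing over $n$ proves (3.4). □

The functions in Claim 1 agree on an open set. The proof therefore also applies when the oracle returns the value and the second derivative of $F$.

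**Theorem 3.6** (Transference principle) *Let $\mathcal E=L^2[0,1]$ and let $G$ be a path functional. The following statements are equivalent.*

(a) *$G$ is valid for martingales.*

(b) *For every $\varepsilon>0$ there is a deterministic method which, on every problem satisfying ($\mathcal N$1)–($\mathcal N$4), converges in norm and almost everywhere to a point of $\mathcal S$ and satisfies (3.3).*

(c) *For every $\varepsilon>0$ there is a consistent, possibly randomized, method such that*
$$\mathbb E\int G(s;\varpi)\le\varepsilon(1+\|\varpi\|^2)$$
*on every smooth problem.*

*Proof* Theorem 3.4 gives (a)⇒(b), because repeating iterates does not change $G$. The implication (b)⇒(c) is immediate.

Assume (c). Let $f=(f_1,\dots,f_n)$ be a simple martingale, and extend it by repeating $f_n$. For $j\ge2$, apply Theorem 3.5 with $\eta=1/j$ to the method given by (c) for $\varepsilon=1/j$. Let $\varpi_j$ be the solution of the resulting problem.

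Regard
$$Y_j=\big(s_{k_1}(t),\dots,s_{k_n}(t);\varpi_j(t)\big)$$
as a random vector on the product of the seed space and $[0,1]$. By (3.4), $Y_j$ converges in law to $(f;f_n)$. Also $\|\varpi_j\|^2\to\mathbb Ef_n^2$.

The function $G(y;z)+c(1+z^2)$ is nonnegative and lower semicontinuous. The portmanteau theorem, followed by (G2) and (c), gives
$$\mathbb E\,G(f;f_n)\le\liminf_j\mathbb E\int G(Y_j)\le\lim_j\frac{1+\|\varpi_j\|^2}{j}=0.$$
Thus (a) holds. □

For a path seminorm $\Phi$, let $m(\Phi)$ be the least constant $C$ such that $\mathbb E\,\Phi(f)^2\le C^2\,\mathbb Ef_n^2$ for all simple martingales. Put $m(\Phi)=\infty$ if there is no such constant.

**Theorem 3.7** (Brownian dichotomy) *Let $\mathcal E=L^2[0,1]$ and let $\Phi$ be a path seminorm. Exactly one of the following cases occurs.*

(i) *$\Phi(B)<\infty$ almost surely. Then $m(\Phi)<\infty$. For every $C>m(\Phi)$ there are $U$ and $\delta$ such that, under ($\mathcal N$1)–($\mathcal N$4), Algorithm 1 converges in norm and almost everywhere to a point of $\mathcal S$, with*
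$$\|\Phi(s)\|\le C\operatorname{dist}(0,\mathcal S).$$
*For $0\le C<m(\Phi)$, no consistent method satisfies $\mathbb E\|\Phi(s)\|^2\le C^2\|\varpi\|^2$ on all smooth problems.*

(ii) *$\Phi(B)=\infty$ almost surely. Then, for every consistent method and every $\eta\in(0,1)$, there is a smooth problem on which, with probability at least $1-\eta$,*
$$\Phi(s(t))=\infty\quad\text{for almost every }t.$$

*Proof* By Lemma 2.7, either $b^2=\mathbb E\,\Phi(B)^2<\infty$ or $\Phi(B)=\infty$ almost surely. Put $\kappa=\Phi(0,1,0)$. By (G2) and the triangle inequality,
$$\Phi(z,\dots,z)\le\kappa|z|,\qquad\Phi(y)\le\kappa\sum_i|y_i|.\tag{3.10}$$

**Claim 1:** *If $b<\infty$, then $m(\Phi)\le\kappa+5b$.*

Embed a simple martingale $f$ by Lemma 2.6, and write $T=T_n$. For $j\in\mathbb Z$, put
$$w_j(u)=B_{(u\vee2^j)\wedge2^{j+1}}-B_{2^j}\quad(u\ge0),\qquad\alpha_j=2^{j/2}\mathbf 1_{\{T>2^j\}}.$$
Let $\xi_j$ be the value of $\Phi$ on the path $u\mapsto2^{-j/2}(B_{2^j(1+u)}-B_{2^j})$, $0\le u\le1$. It has the law of $\Phi(B)$ and is independent of the past at time $2^j$.

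We have $B_u=\sum_jw_j(u)$, and $w_j$ vanishes on $[0,T]$ when $T\le2^j$. Therefore
$$\Phi(B_{T_1},\dots,B_{T_n})\le\sum_j\alpha_j\xi_j.$$
Geometric summation gives $\sum_j\alpha_j\le(2+\sqrt2)\sqrt T$ and $\sum_j\alpha_j^2\le2T$. The variables $\alpha_j(\xi_j-\mathbb E\xi_j)$ are orthogonal, since $\alpha_j$ and all the earlier terms are known at time $2^j$. Splitting each $\xi_j$ into its mean and its centered part, first in finite sums, we obtain
$$\Big(\mathbb E\Big(\sum_j\alpha_j\xi_j\Big)^2\Big)^{1/2}\le(2+2\sqrt2)\,b\,(\mathbb ET)^{1/2}.$$
Since $f_1^2+\mathbb ET=\mathbb Ef_n^2$, the claim follows from (3.10).

The upper bound in (i) now follows from Theorem 3.4 with $G=\Phi^2-m(\Phi)^2z^2$ and $\varepsilon=C^2-m(\Phi)^2$. The lower bound is the implication (c)⇒(a) of Theorem 3.6 for $G=\Phi^2-C^2z^2$.

**Claim 2:** *If $\Phi(B)=\infty$ almost surely, there is a martingale $f$ as in Theorem 3.5 with $\Phi(f)=\infty$ almost surely.*

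Fix $j\ge1$. On a sufficiently fine dyadic grid, the value of $\Phi$ on $B$ exceeds $j2^j$ with probability greater than $1-2^{-j}$. By the central limit theorem and (G2), the same is true of
$$W^j=N_j^{-1/2}(X_0,\dots,X_{N_j}),$$
where $X$ is a simple symmetric random walk starting at zero and $N_j$ is a large power of two.

Take the walks $W^j$ independent. Form $f$ by starting at zero and using, in order, the increments of $2^{-1}W^1,2^{-2}W^2,\dots$. Then $\mathbb Ef_n^2\le\sum_j4^{-j}$, so $\sup_n|f_n|<\infty$ almost surely. By the Borel–Cantelli lemma and (3.10), almost surely
$$\Phi(f)\ge2^{-j}\Phi(W^j)-\kappa\sup_n|f_n|\ge j-\kappa\sup_n|f_n|$$
for all large $j$. This proves the claim.

Apply Theorem 3.5 to this martingale. On the event in (3.4), we have $\sum_n|s_{k_n}(t)-\beta-g_n(t)|<\infty$ for almost every $t$. Since $\Phi((g_n(t))_n)=\infty$ almost everywhere, (3.10) gives $\Phi((s_{k_n}(t))_n)=\infty$ almost everywhere. Condition (G2) completes the proof of (ii). □

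## 4 Illustrations

The examples in this section are analytical. Upper bounds assume ($\mathcal N$1)–($\mathcal N$4), and lower bounds refer to consistent methods on $L^2[0,1]$.

**Example 4.1** (Classical inequalities) Let $1<q\le2$, $\lambda>0$ and $a<b$. Let $N_{a,b}(y)$ count the passages of $y$ from strictly below $a$ to strictly above $b$. Doob's maximal and upcrossing inequalities [13] and Theorem 3.4 show that each of the following can be guaranteed for all $\varpi\in\mathcal S$:
$$\int\sup_k|s_k|^q\le\Big(\frac q{q-1}\Big)^q\int|\varpi|^q+\varepsilon\|\varpi\|^2,$$
$$\lambda\int\mathbf 1_{\{\sup_k|s_k|>\lambda\}}\le\int|\varpi|+\varepsilon\|\varpi\|^2,$$
$$(b-a)\int N_{a,b}(s)\le\int(a-\varpi)^++\varepsilon\|\varpi\|^2.$$
The constant $(q/(q-1))^q$ is sharp for simple martingales [4, Remark 4.2]. By Theorem 3.6, no smaller constant can be guaranteed for every $\varepsilon>0$. In particular, the infimum of the attainable constants in $\|\sup_k|s_k|\|\le C\operatorname{dist}(0,\mathcal S)$ is exactly $2$.

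**Example 4.2** (An explicit objective for the constant $2$) Let $M$ be the largest modulus in the sequence $(y,z)$. Burkholder's function for Doob's inequality [4, 7] is
$$U_0(y,z)=2M^2-4M|z|=2(M-|z|)^2-2z^2.$$
The second expression gives (U1) and (U2). It also shows that $U_0(y,x,z)\le2M_0^2-4M_0|z|$, where $M_0$ is the largest modulus in $(y,x)$. The right side is concave in $z$ and equals $U_0(y,x)$ at $z=x$, so (U3) holds. Moreover, $U_0\ge M^2-4z^2$.

To enforce convergence we use the play operator [15]. For $\lambda>0$, put $\pi_0=0$ and let $\pi_i$ be the point of $[y_i-\lambda,y_i+\lambda]$ nearest to $\pi_{i-1}$. Write $\pi(y)$ for the last of these points and $\tau_\lambda(y)=\sum_i|\pi_i-\pi_{i-1}|$. Define
$$A_\lambda(y,z)=2\lambda\tau_\lambda(y)+\min_{p\in\mathbb R}\big\{2\lambda|p-\pi(y)|+p^2-2pz\big\}.$$
The minimum is attained at $p=\pi(y,z)$. The triangle inequality gives (U2). The choice $p=\pi(y,x)$ gives
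$$A_\lambda(y,x,z)\le A_\lambda(y,x)-2\pi(y,x)(z-x),$$
which implies (U3). Finally,
$$2\lambda\tau_\lambda(y)-z^2\le A_\lambda(y,z)\le4\lambda\tau_\lambda(y),\qquad\tau_\lambda(y)\le\sum_i|y_i-y_{i-1}|,$$
where $y_0=0$. These bounds give (U1) and the locally uniform convergence of the series in
$$U=U_0+\delta\sum_{j\ge1}2^{-j}A_{2^{-j}}.$$

With this Burkholder function, (3.2) yields
$$\int\sup_k|s_k|^2+2\delta\sum_j4^{-j}\int\tau_{2^{-j}}(s)\le(4+2\delta)\operatorname{dist}(0,\mathcal S)^2.$$
If $\tau_\lambda(y)<\infty$, then $\limsup y_k-\liminf y_k\le2\lambda$. Hence $\{s_k\}$ converges almost everywhere, and in norm by domination. Its limit belongs to $\mathcal S$ by Lemma 3.3.

**Example 4.3** (The critical variation) Let $\psi:[0,\infty)\to[0,\infty)$ be convex and strictly increasing, with $\psi(0)=0$ and $\sup_{u>0}\psi(2u)/\psi(u)<\infty$. Put
$$v_\psi(y)=\sup_{i_0\le\dots\le i_m}\sum_j\psi(|y_{i_j}-y_{i_{j-1}}|),\qquad\Phi_\psi(y)=\inf\{\lambda>0:v_\psi(y/\lambda)\le1\}.$$
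Then $\Phi_\psi$ is a path seminorm, and it is finite exactly when $v_\psi$ is finite.

Let $\psi_0(u)=u^2/\log\log(1/u)$, which is convex near zero. Taylor [24] proved that, almost surely, $v_\psi(B)<\infty$ if $\psi=O(\psi_0)$ at zero, and $v_\psi(B)=\infty$ if $\psi/\psi_0\to\infty$ at zero.

In the first case, Theorem 3.7 gives an algorithm with $\|\Phi_\psi(s)\|\le C_\psi\operatorname{dist}(0,\mathcal S)$. In the second case, every consistent deterministic method has a smooth problem on which almost every trajectory has infinite $\psi$-variation. For a randomized method this holds with any prescribed probability below one. In particular, for $r\ge1$, finite $r$-variation can be guaranteed if and only if $r>2$.

**Example 4.4** (Comparison with existing methods) Call a deterministic method a *span method* if, on smooth problems, $s_k$ and $x_k$ belong to the linear span of $\mathcal N(x_1),\dots,\mathcal N(x_{k-1})$. The algorithms of [16] are span methods when started at the origin. So are the usual Halpern and hybrid extragradient methods started and anchored there. We show that *every consistent span method diverges almost everywhere on some smooth problem*.

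Let $(u_i)$ be nonzero orthogonal vectors with $\sum_i\|u_i\|^2<\infty$, and let $P$ be the projection onto their orthogonal complement. Put $\zeta_0=1$ and $\zeta_i(x)=\langle x,u_i\rangle/\|u_i\|^2$. The continuous convex quadratic
$$F(x)=\|Px\|^2+\sum_{i\ge1}2^{-i}\Big(\min_{j\le i}\|u_j\|^2\Big)\big(\zeta_i(x)-\zeta_{i-1}(x)\big)^2$$
has the unique minimizer $\sum_iu_i$. If $x\in\operatorname{span}(u_1,\dots,u_{k-1})$, then $\nabla F(x)$ lies in $\operatorname{span}(u_1,\dots,u_k)$ and does not depend on the later vectors. Hence the iterate $s_k$ of a span method depends only on $u_1,\dots,u_{k-1}$.

By Menshov's theorem [19], there is an almost everywhere divergent series $\sum_n\varphi_n$ of nonzero orthogonal functions with $\sum_n\|\varphi_n\|^2<\infty$. After replacing $\varphi_n(t)$ by $\varphi_n(2t\bmod1)$, we can choose an orthonormal sequence $(o_i)$ orthogonal to every $\varphi_n$.

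Put $u_1=\varphi_1$. Once $\varphi_n$ has been placed, provisionally fill all later positions with $u_i=2^{-i}o_i$. Consistency gives a later position $k_n$ with
$$d\Big(s_{k_n},\sum_{i<k_n}u_i\Big)\le2^{-n}.$$
Keep the vectors before that position, put $u_{k_n}=\varphi_{n+1}$, and repeat.

On the final problem, $s_{k_n}-\sum_{i<k_n}u_i\to0$ almost everywhere. The series of inserted vectors $2^{-i}o_i$ converges absolutely almost everywhere. Hence $\{s_{k_n}\}$ diverges almost everywhere.

## 5 Conclusion

For the path functionals of Definition 2.2 and under ($\mathcal N$1)–($\mathcal N$4), the estimates attainable by convergent methods for (VIP) and (FP) in $L^2[0,1]$ are exactly the martingale inequalities, up to an arbitrarily small loss. For path seminorms, attainability is decided by Brownian motion, and the optimal constant is the martingale constant.

The upper bounds hold on every probability space, so their constants do not depend on a discretization. The lower bounds are proved in $L^2[0,1]$. Algorithm 1 depends on the chosen estimate and solves a strongly concave subproblem in each iteration. Its objective is explicit in Example 4.2 but need not be explicit in general, and we make no claim about its arithmetic cost.

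## References

1. Acciaio, B., Beiglböck, M., Penkner, F., Schachermayer, W., Temme, J.: A trajectorial interpretation of Doob's martingale inequalities. Ann. Appl. Probab. **23**, 1494–1505 (2013)
2. Bauschke, H.H., Combettes, P.L.: A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces. Math. Oper. Res. **26**, 248–264 (2001)
3. Bauschke, H.H., Tung, T.T.: Cesàro means of firmly nonexpansive iterates need not converge strongly. arXiv:2605.25491 (2026)
4. Beiglböck, M., Nutz, M.: Martingale inequalities and deterministic counterparts. Electron. J. Probab. **19** (2014). arXiv:1401.4698
5. Bogachev, V.I.: Gaussian Measures. Am. Math. Soc., Providence (1998)
6. Bubeck, S., Klartag, B., Lee, Y.T., Li, Y., Sellke, M.: Chasing nested convex bodies nearly optimally. In: Proc. ACM–SIAM Symposium on Discrete Algorithms (2020)
7. Burkholder, D.L.: Explorations in martingale theory and its applications. In: Lecture Notes in Math., vol. 1464, pp. 1–66. Springer, Berlin (1991)
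8. Censor, Y., Gibali, A., Reich, S.: The subgradient extragradient method for solving variational inequalities in Hilbert space. J. Optim. Theory Appl. **148**, 318–335 (2011)
9. Foster, D.J., Rakhlin, A., Sridharan, K.: Online learning: sufficient statistics and the Burkholder method. In: Proc. Conference on Learning Theory (2018). arXiv:1803.07617
10. Halpern, B.: Fixed points of nonexpanding maps. Bull. Am. Math. Soc. **73**, 957–961 (1967)
11. Haugazeau, Y.: Sur les inéquations variationnelles et la minimisation de fonctionnelles convexes. Thèse, Université de Paris (1968)
12. Hundal, H.S.: An alternating projection that does not converge in norm. Nonlinear Anal. **57**, 35–61 (2004)
13. Kallenberg, O.: Foundations of Modern Probability, 2nd edn. Springer, New York (2002)
14. Korpelevich, G.: The extragradient method for finding saddle points and other problems. Matecon **12**, 747–756 (1976)
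15. Krasnosel'skii, M.A., Pokrovskii, A.V.: Systems with Hysteresis. Springer, Berlin (1989)
16. Kumam, W., ur Rehman, H., Kumam, P.: A new class of computationally efficient algorithms for solving fixed-point problems and variational inequalities in real Hilbert spaces. J. Inequal. Appl. **2023** (2023)
17. Lépingle, D.: La variation d'ordre $p$ des semi-martingales. Z. Wahrscheinlichkeitstheor. Verw. Geb. **36**, 295–316 (1976)
18. Mann, W.R.: Mean value methods in iteration. Proc. Am. Math. Soc. **4**, 506–510 (1953)
19. Menchoff, D.: Sur les séries de fonctions orthogonales. Fundam. Math. **4**, 82–105 (1923)
20. Moudafi, A.: Viscosity approximation methods for fixed-points problems. J. Math. Anal. Appl. **241**, 46–55 (2000)
21. Nemirovsky, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)
22. Solodov, M.V., Tseng, P.: Modified projection-type methods for monotone variational inequalities. SIAM J. Control Optim. **34**, 1814–1830 (1996)
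23. Takahashi, W., Takeuchi, Y., Kubota, R.: Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces. J. Math. Anal. Appl. **341**, 276–286 (2008)
24. Taylor, S.J.: Exact asymptotic estimates of Brownian path variation. Duke Math. J. **39**, 219–241 (1972)
25. Tseng, P.: A modified forward-backward splitting method for maximal monotone mappings. SIAM J. Control Optim. **38**, 431–446 (2000)
26. Vovk, V.: Rough paths in idealized financial markets. Lith. Math. J. **51**, 274–285 (2011). arXiv:1005.0279
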